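# When Does a Verifier Help Likelihood Training? Validity Queries Beyond Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by maximum likelihood can generate invalid outputs when its class does not contain the data distribution. Rittler and Chaudhuri (2024) showed that, under log-loss, validity queries are unnecessary in the realizable case, and asked what happens in the agnostic case. We answer this question for finite classes $\Pi$. If some fully valid model has finite loss, no queries are needed, however misspecified the class is. If the benchmark model may be invalid at a rate $\alpha>0$, no number of demonstrations can replace queries. For an effective tolerance $\varepsilon\ll\alpha$ and large classes, a single batch needs $\Theta(\alpha\log|\Pi|/\varepsilon^2)$ queries. An on-policy learner needs only $\Theta(\log|\Pi|\cdot\log(\alpha/\varepsilon)/\varepsilon)+\widetilde\Theta(\alpha/\varepsilon^2)$, and no adaptive learner does better.

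## 1 Introduction

Generative models are usually fit by minimizing log-loss on valid demonstrations, such as programs that compile or proofs that check. The best-fitting model in a restricted class may still put much of its mass on invalid outputs. Hanneke et al. (2018) proposed letting the learner query a verifier, and asked it to match the loss of the best valid model while rarely generating anything invalid. Their guarantees require a bounded loss, which excludes log-loss.

Rittler and Chaudhuri (2024) treated log-loss under *realizability*, meaning that the class contains the data distribution. They proved that demonstrations alone then suffice. They left open whether the number of queries can stay low in the agnostic case, and noted the difficulty of proving lower bounds against learners that can both sample and query.

Our starting point is an idea of Zhang et al. (2026) from imitation learning. They argue that the value of interaction depends on how the class is misspecified *relative to the reward*, which its distance from the expert does not capture. In their hard instances, the expert concentrates on good responses that the student cannot represent, so demonstrations say little about the student's own responses.

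In this work, we take validity as the reward and use this idea to settle the agnostic log-loss problem. We also treat its extension to benchmarks that are only partly valid.

1. If the class contains a fully valid model of finite loss, demonstrations suffice. For large classes and constant confidence, the optimal number is $\Theta(\log|\Pi|/\min\{\varepsilon_1,\varepsilon_2\})$, where $\varepsilon_1$ is the excess loss and $\varepsilon_2$ the excess invalidity. This improves the known bound even under realizability (Section 4).
2. If the benchmark may be partly invalid, we prove query lower bounds that hold for every finite number of demonstrations (Section 5.1).
3. We match the batch lower bound up to constants, and the adaptive lower bound up to logarithms in its class-independent term. On-policy sampling reduces the coefficient of $\log|\Pi|$ from $\alpha/\varepsilon^2$ to $\log(\alpha/\varepsilon)/\varepsilon$, and this logarithm is necessary (Sections 5.2 and 5.3).

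## 2 Preliminaries

Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c_0>0$ is a sufficiently small universal constant. A tilde hides factors polylogarithmic in $1/\varepsilon_1$, $1/\delta$ and $\log|\Pi|$, where $\delta\le1/2$ is the failure probability.

### 2.1 Problem Setting

A *policy* is a distribution on a countable response set $\mathcal Y$. An unknown function $c:\mathcal Y\to\{0,1\}$ marks the invalid responses. Demonstrations are drawn i.i.d. from an expert $\pi^e$, and $c=0$ on the support of $\pi^e$.

A *subpolicy* is a nonnegative function $f$ of total mass at most one. Its loss and invalidity are

$$L(f)=\mathbb E_{y\sim\pi^e}\log\frac1{f(y)},\qquad \operatorname{Inv}(f)=\sum_y f(y)c(y).$$

We turn a subpolicy into a policy by putting its missing mass on a demonstration. This leaves $\operatorname{Inv}$ unchanged and cannot increase $L$.

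**Definition 1 (Validity-constrained learning).** The learner knows a finite policy class $\Pi$, a level $\alpha\in[0,1]$ and tolerances $\varepsilon_1,\varepsilon_2\in(0,1/2]$. Some policy in $\Pi$ has invalidity at most $\alpha$, and $\pi^\star$ minimizes $L$ among such policies. The learner *succeeds* if its output $\hat\pi$, which may lie outside $\Pi$, satisfies

$$L(\hat\pi)\le L(\pi^\star)+\varepsilon_1,\qquad \operatorname{Inv}(\hat\pi)\le\alpha+\varepsilon_2 .$$

The instance is *realizable* if $\pi^e\in\Pi$.

### 2.2 Offline, Batch and Online Learners

The learner receives $N$ demonstrations and may evaluate $c$ at $n$ responses. These budgets may depend on $|\Pi|,\alpha,\varepsilon_1,\varepsilon_2,\delta$, but not on $\mathcal Y$. An *offline* learner has $n=0$. A *batch* learner chooses all queries after seeing the demonstrations and before seeing any answer. An *online* learner chooses them adaptively.

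**Remark 1 (Effective tolerance).** Throughout, write

$$\varepsilon=\varepsilon_2+\alpha\varepsilon_1 .$$

It is enough to find a subpolicy $f$ with

$$L(f)\le L(\pi^\star)+\varepsilon_1/2,\qquad \operatorname{Inv}(f)\le\alpha+\varepsilon/2. \tag{1}$$

Indeed, $e^{-\varepsilon_1/2}f$ then succeeds, because $e^{-\varepsilon_1/2}(1+\varepsilon_1/2)\le1$.

## 3 Related Work

**Learning with validity queries.** For losses bounded by $M$, Hanneke et al. (2018) use $O(M^2\log|\Pi|/(\varepsilon_1^2\varepsilon_2))$ queries when $\alpha=0$. For $\alpha>0$ and convex losses they use $M^3\log^2|\Pi|/(\varepsilon_1\varepsilon_2)^3$ queries, up to a logarithm. For log-loss, Rittler and Chaudhuri (2024) assume realizability and densities bounded above and below on their supports. They use $\log|\Pi|/\min\{\varepsilon_1^2,\varepsilon_2\}$ demonstrations, up to logarithms, and prove an $\Omega(1/\varepsilon_2)$ lower bound for proper learners.

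Wu et al. (2025) avoid hallucination by giving little mass to the complement of every concept consistent with the data. Section 4 uses the same kind of constraint and adds a log-loss guarantee through information projection (Csiszár, 1975).

**Misspecification and interaction.** Zhang et al. (2026) bound the cost of online imitation using pessimistic importance weighting, given a base policy that covers the benchmark. Section 5.2 follows this plan but learns the base policy from demonstrations. Fast rates from curvature also occur in KL-regularized bandits with a realizable reward class (Zhao et al., 2024). We assume no model for $c$.

**Tools.** Our mixture estimator is Soft-Bayes (Orseau et al., 2017), analyzed with the midpoint idea of van der Hoeven et al. (2023). Clipping against a mixture appears in Hanneke et al. (2018), and its smooth form is implicit exploration (Neu, 2015; Gabbianelli et al., 2024). The online learner combines Prod updates (Cesa-Bianchi et al., 2007), specialists (Freund et al., 1997) and search with lies (Rivest et al., 1980). Hiding one good group among many is a standard device in bandit lower bounds (e.g., Ito, 2024).

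## 4 Demonstrations Suffice Under a Valid Cover

We first take $\alpha=0$. The following condition constrains the class only through validity and support.

**Assumption 1 (Valid cover).** Some $\pi^\circ\in\Pi$ has $\operatorname{Inv}(\pi^\circ)=0$ and $\operatorname{supp}\pi^e\subseteq\operatorname{supp}\pi^\circ$.

It holds whenever $L(\pi^\star)<\infty$. It allows every policy in $\Pi$ to be at total variation distance arbitrarily close to one from the expert.

**A motivating example.** Let $y_{\rm bad}$ be invalid, and let $y_{\rm ok}$ be valid but never produced by the expert. Consider the two policies $\frac12\pi^e+\frac12\delta_{y_{\rm bad}}$ and $\frac14\pi^e+\frac34\delta_{y_{\rm ok}}$. Maximum likelihood selects the first, which is invalid half the time. However, the second has given positive probability to every demonstration, so the expert has little mass outside its support. Moving mass into that support improves both validity and loss. Our learner does this for all plausible supports at once.

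We begin with a mixture estimator that is used throughout the paper.

**Lemma 1.** Let $\mathcal F$ be a finite family of subpolicies and let $\gamma\in(0,1]$. From $N\ge2$ demonstrations one can compute a mixture $\mu=\operatorname{Mix}(\mathcal F,\gamma)$, with positive weight on every member of $\mathcal F$, that has the following property. For each fixed $f\in\mathcal F$ with $L(f)<\infty$, with probability at least $1-\delta$,

$$\mathbb E_{\pi^e}\log\Big(1-\gamma+\gamma\frac f\mu\Big)\le\frac{22\log(2|\mathcal F|N)\log(e/\delta)}N .$$

For $\gamma=1$, the left side is $L(\mu)-L(f)$.

Let $\mu=\operatorname{Mix}(\Pi,1)$ and $\varepsilon_N=2\log(|\Pi|/\delta)/N$. Let $\widehat\Pi$ contain the policies that are positive on every demonstration, and put $A_\pi=\{y:\pi(y)=0\}$. The learner outputs

$$\hat\pi(y)=\frac{\mu(y)}{Z(\lambda)}\exp\Big(-\sum_{\pi\in\widehat\Pi}\lambda_\pi\mathbf 1[y\in A_\pi]\Big),\qquad \lambda\in\arg\min_{\lambda\ge0}\big\{\log Z(\lambda)+\varepsilon_N\|\lambda\|_1\big\}, \tag{2}$$

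where $Z(\lambda)$ is the normalizing constant.

> **Theorem 1 (Agnostic learning without queries).** Under Assumption 1, with probability at least $1-2\delta$, the minimizer in (2) exists and
> $$L(\hat\pi)\le\min_{\pi\in\Pi}L(\pi)+\frac{22\log(2|\Pi|N)\log(e/\delta)}N,\qquad \operatorname{Inv}(\hat\pi)\le\frac{2\log(|\Pi|/\delta)}N .$$

The output competes in loss with all of $\Pi$, including its invalid members. The proof (Appendix A.2) uses only ratios of densities, so it also covers the continuous setting of Rittler and Chaudhuri.

At constant confidence, $N\lesssim\log(|\Pi|/\varepsilon_1)/\varepsilon_1+\log|\Pi|/\varepsilon_2$ suffices. The next result shows that this is optimal once $|\Pi|\ge\min\{\varepsilon_1,\varepsilon_2\}^{-2}$.

> **Theorem 2 (Matching sample bound).** Let $\alpha=0$, $\varepsilon_1,\varepsilon_2\le c_0$ and $S\ge\varepsilon_2^{-2}$. An offline learner, proper or not, that succeeds with probability $3/4$ on all realizable instances with $|\Pi|\le S$ needs
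> $$N\gtrsim\frac{\log S}{\min\{\varepsilon_1,\varepsilon_2\}}.$$

**Remark 2 (Removing Assumption 1).** Run (2) with $\varepsilon_N\le\varepsilon_2/4$ and query $O(\log(1/\delta)/\varepsilon_2)$ samples from $\hat\pi$. If more than an $\varepsilon_2/2$ fraction are invalid, or (2) has no minimizer, output a point mass on a demonstration.

By a Chernoff bound, with probability $1-\delta$ this test keeps $\hat\pi$ if $\operatorname{Inv}(\hat\pi)\le\varepsilon_2/4$ and discards it if $\operatorname{Inv}(\hat\pi)>\varepsilon_2$. When Assumption 1 fails, $L(\pi^\star)=\infty$ and only validity matters. Together with Theorem 3(a), this shows that the query complexity at $\alpha=0$ with no assumption is $\Theta(1/\varepsilon_2)$ at constant confidence, independent of $|\Pi|$ and $\varepsilon_1$.

## 5 Partial Validity as a Source of On-Policy Gains

Models with full support are never exactly valid if any invalid response exists, so the case $\alpha>0$ matters. Supports then no longer certify validity. We show that queries become necessary and that adaptivity changes their cost.

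### 5.1 Information-Theoretic Lower Bounds

> **Theorem 3 (Queries that demonstrations cannot replace).** Let $0\le\alpha\le1/4$ and $\varepsilon_1,\varepsilon_2\le c_0$. Suppose a learner with any finite $N$ succeeds with probability $3/4$ on all instances with $|\Pi|\le S$.
>
> (a) If $S\ge2$, then $n\gtrsim(\alpha+\varepsilon)/\varepsilon^2$.
>
> Suppose also that $\varepsilon_2\le c_0\alpha$ and $S\ge(\alpha/\varepsilon)^4$.
>
> (b) A batch learner needs $n\gtrsim\alpha\log S/\varepsilon^2$.
>
> (c) An online learner needs $n\gtrsim\log S\cdot\log(\alpha/\varepsilon)/\varepsilon$.

The construction follows the principle behind the offline lower bound of Zhang et al. (2026). Policies in the class are uniform within large cells, while the expert occupies a thin valid subset of each cell that none of them can single out. Demonstrations then carry no information about the validity of the rest of the cell, and what remains is a bandit problem. See Appendix A.4.

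### 5.2 An Optimal Batch Learner from a Learned Base Policy

Importance weighting needs a base policy that covers the candidates. We obtain coverage by modifying the candidates. Define the weighted harmonic mean

$$H_\gamma(f,\mu)=\frac{f\mu}{(1-\gamma)\mu+\gamma f},$$

with value zero where $f=\mu=0$. It is a subpolicy, since it is at most $(1-\gamma)f+\gamma\mu$. It also satisfies

$$H_\gamma(f,\mu)\le\min\Big\{\frac f{1-\gamma},\frac\mu\gamma\Big\},\qquad L(H_\gamma(f,\mu))=L(f)+\mathbb E_{\pi^e}\log\Big(1-\gamma+\gamma\frac f\mu\Big). \tag{3}$$

Thus $\mu$ covers the modified candidate with coefficient $1/\gamma$, and Lemma 1 makes the added loss small.

Fix

$$a=\alpha+\varepsilon,\qquad \zeta=\frac\varepsilon8,\qquad\gamma=\frac{\zeta}{6a},\qquad\tau=\frac{\varepsilon_1}{12},\qquad\Lambda=\log\frac{2|\Pi|}\delta .$$

Each call to $\operatorname{Mix}$ below uses enough fresh demonstrations to make the bound in Lemma 1 at most $\tau$.

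**Screening at accuracy $\beta$.**

1. Compute $\mu=\operatorname{Mix}(\Pi,\gamma)$. For each $\pi\in\Pi$, set $h_\pi=H_\gamma(\pi,\mu)$ and $u_\pi=\gamma h_\pi/\mu\in[0,1]$.
2. Query $n_0=\lceil9\Lambda/(2\gamma\beta)\rceil$ independent responses $y_i\sim\mu$, and compute
$$T(\pi)=\frac1{\gamma n_0}\sum_{i=1}^{n_0}c(y_i)\Big(u_\pi(y_i)+\tfrac12u_\pi(y_i)^2\Big).$$
3. Return $\mathcal H=\{h_\pi:T(\pi)\le\alpha/(1-\gamma)+\beta\}$.

The batch learner screens at accuracy $\beta=\zeta$ and applies Remark 1 to $\operatorname{Mix}(\mathcal H,1)$.

> **Theorem 4 (Optimal batch rate).** The batch learner succeeds with probability at least $1-3\delta$ using $N=\widetilde O(\log|\Pi|/\varepsilon_1)$ demonstrations and
> $$n\lesssim\frac{(\alpha+\varepsilon)\Lambda}{\varepsilon^2}$$
> queries.

This matches Theorem 3(b). The proof is in Appendix A.5.

### 5.3 A Fast Rate from On-Policy Queries

> **Theorem 5 (Online rate).** There is an online learner that succeeds with probability at least $1-6\delta$ using $N=\widetilde O(\log|\Pi|/\varepsilon_1^2)$ demonstrations and
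> $$n\lesssim\frac{\Lambda\log(2+\alpha/\varepsilon)}{\varepsilon}+\frac{\alpha+\varepsilon}{\varepsilon^2}\log^2\frac{\Lambda}{\varepsilon_1\delta}$$
> queries.

The first term matches Theorem 3(c) up to a constant. The second matches Theorem 3(a) up to the displayed logarithms.

The gain comes from curvature. Log-loss is linear in the log-density, while invalidity is convex in it. For subpolicies $f,g$ with the same support and $\psi=\log(g/f)$,

$$\operatorname{Inv}(g)-\operatorname{Inv}(f)=\sum_yf\,c\,\psi+\sum_yf\,c\,(e^\psi-1-\psi).$$

A query drawn from $f$ estimates the first sum, and the second sum absorbs the variance of that estimate. This cancellation uses the fact that queries come from the current policy $f$.

**Preparing the candidates.** Screen at the coarse accuracy $\beta=a$, compute $\mu'=\operatorname{Mix}(\mathcal H,\gamma)$, and let

$$\mathcal G=\{(1-\gamma)H_\gamma(h,\mu')+\gamma\mu':h\in\mathcal H\}.$$

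Every $g\in\mathcal G$ lies between $\gamma\mu'$ and $\mu'/\gamma$. Log-ratios within $\mathcal G$ are therefore bounded by $B=2\log(1/\gamma)$.

Let $\ell(g)=\mathbb E_{\pi^e}\log(\mu'/g)+B/2\in[0,B]$, with the convention $0/0=1$. Compute its empirical version $\hat\ell(g)$ from $\lceil B^2\Lambda/\tau^2\rceil$ fresh demonstrations. For each of the $J=\lceil B/\tau\rceil+1$ *levels* $j=0,\dots,J-1$, put $\mathcal G_j=\{g:\hat\ell(g)\le j\tau\}$.

**An on-policy block.** The learner keeps a probability vector $w$ on $\mathcal G$, initially uniform. Let $\lambda=1/(2B+4)$. A block at level $j$ consists of $m$ rounds of the following form.

1. Form the geometric mean $f_t=\prod_{g\in\mathcal G_j}g^{\,w(g)/w(\mathcal G_j)}$, which is a subpolicy.
2. Draw $y_t\sim f_t$ and query $c_t=c(y_t)$. If the draw falls in the missing mass, set $c_t=0$.
3. If $c_t=1$, multiply $w(g)$ by $1-\lambda\log(g(y_t)/f_t(y_t))$ for each $g\in\mathcal G_j$.

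The block is *accepted* if $\frac1m\sum_tc_t\le\alpha+3\zeta$, and in that case its changes to $w$ are undone. Otherwise it is *rejected* and its changes are kept. A block with $\mathcal G_j=\emptyset$ is rejected without queries.

**Searching over levels.** Each level starts with score one. Run a block at a score-weighted median $j$ of the remaining levels. If the block is accepted, delete all levels $j'\ge j$. If it is rejected, halve the scores of all levels $j'\le j$. Stop after $K$ blocks or when no level remains, and apply Remark 1 to the average of the $f_t$ in the last accepted block. The parameters are

$$K_0=\lceil6(\log J+\Lambda)\rceil,\qquad m=\Big\lceil\frac{10a}{\zeta^2}\log\frac{2K_0}\delta\Big\rceil,\qquad K=\Big\lceil6\Big(\log J+\frac\Lambda{\lambda\zeta m}\Big)\Big\rceil .$$

A rejection at a level that contains the benchmark misleads the search, but it also tends to raise the benchmark's weight. The cost of learning $w$ is therefore paid once for the whole search. The proof is in Appendix A.6.

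## 6 Conclusion and Discussion

Under log-loss, the need for a verifier depends on how the class relates to validity. At constant confidence, and for large classes, the query complexities are as follows.

| Setting | Queries |
|---|---|
| $\alpha=0$, finite benchmark loss | $0$ |
| $\alpha=0$, no assumption | $\Theta(1/\varepsilon_2)$ |
| $\alpha\gg\varepsilon_2$, batch | $\Theta(\alpha\log\lvert\Pi\rvert/\varepsilon^2)$ |
| $\alpha\gg\varepsilon_2$, online | $\Theta(\log\lvert\Pi\rvert\cdot\log(\alpha/\varepsilon)/\varepsilon)+\widetilde\Theta(\alpha/\varepsilon^2)$ |

Some questions remain. For $0<\alpha\lesssim\varepsilon_2$, our bounds are $\Omega(1/\varepsilon_2)$ and $O(\log|\Pi|/\varepsilon_2)$, which do not match. We have not optimized the number of demonstrations in Theorem 5 or the logarithms in its second term. Our learners enumerate $\Pi$, so the results are statistical and make no claim of computational efficiency.

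## A Proofs

### A.1 Proof of Lemma 1

Let $w_1$ be uniform on $\mathcal F$. With the convention $0/0=1$, define

$$\mu_t=\sum_fw_t(f)f,\qquad w_{t+1}(f)=w_t(f)\Big(1-\frac\gamma2+\frac\gamma2\cdot\frac{f(y_t)}{\mu_t(y_t)}\Big).$$

The weights stay positive and sum to one. Put $\tilde\mu_t=(1-1/N)\mu_t+\mu_1/N$, and output $\mu=\frac1N\sum_{t\le N}\tilde\mu_t$.

Fix $f$, and set $D=\log(2|\mathcal F|N)\ge1$. On the support of $\pi^e$, define

$$z_t=1-\gamma+\gamma f/\tilde\mu_t\in(0,e^D],\qquad X_t=\log\frac{1+z_t}2\in(-\log2,D].$$

Since $\tilde\mu_t\ge(1-1/N)\mu_t$, the weight updates telescope to give

$$\sum_tX_t(y_t)\le\log\frac{w_{N+1}(f)}{w_1(f)}-N\log(1-1/N)\le\log|\mathcal F|+2. \tag{4}$$

Let $\theta=1/(11D)$. We claim that $X-\frac12\log z\ge\theta X^2$ pointwise. If $X\le2$, then $z=2e^X-1$ gives

$$X-\tfrac12\log z=-\tfrac12\log\big(1-(1-e^{-X})^2\big)\ge\tfrac12(1-e^{-X})^2\ge X^2/11,$$

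where we used $|1-e^{-X}|\ge\frac12(1-e^{-2})|X|$. If $2<X\le D$, then $z\le2e^X$ gives $X-\frac12\log z\ge(X-\log2)/2\ge X^2/(4D)$.

The claim implies $e^{-\theta X}\le1-\theta X+\theta^2X^2\le1-\frac\theta2\log z$. Hence

$$\exp\Big(\theta\sum_t\big[\tfrac12\mathbb E_{\pi^e}\log z_t-X_t(y_t)\big]\Big)$$

has expectation at most one. By Markov's inequality and (4), with probability $1-\delta$,

$$\sum_t\mathbb E_{\pi^e}\log z_t\le2\log|\mathcal F|+4+22D\log(1/\delta)\le22D\log(e/\delta).$$

The map $x\mapsto\log(1-\gamma+\gamma f(y)/x)$ is convex, so Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

A policy with $\pi^e(A_\pi)>\varepsilon_N/2$ belongs to $\widehat\Pi$ with probability at most $e^{-N\varepsilon_N/2}=\delta/|\Pi|$. With probability $1-\delta$, therefore, $\pi^e(A_\pi)\le\varepsilon_N/2$ for all $\pi\in\widehat\Pi$. We work on this event. Almost surely $\pi^\circ\in\widehat\Pi$.

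**Existence.** Write $G(\lambda)=\log Z(\lambda)+\varepsilon_N\|\lambda\|_1$. The sets $A_\pi$ generate a finite partition of $\mathcal Y$. Since $\mu$ gives positive weight to $\pi^\circ$, there is $\kappa>0$ with $\mu(E)\ge\kappa\pi^e(E)$ for every part $E$. Jensen's inequality gives $Z(\lambda)\ge\kappa e^{-\varepsilon_N\|\lambda\|_1/2}$. Thus $G(\lambda)\to\infty$ as $\|\lambda\|_1\to\infty$, and a minimizer exists.

**Validity.** At a minimizer over $\lambda\ge0$, each partial derivative $\varepsilon_N-\hat\pi(A_\pi)$ is nonnegative. Every invalid response lies in $A_{\pi^\circ}$, so $\operatorname{Inv}(\hat\pi)\le\varepsilon_N$.

**Loss.** We have

$$\mathbb E_{\pi^e}\log\frac\mu{\hat\pi}=\log Z(\lambda)+\sum_\pi\lambda_\pi\pi^e(A_\pi)\le G(\lambda)\le G(0)=0 .$$

If $\min_\Pi L$ is finite, apply Lemma 1 to a minimizer. Otherwise the loss bound is trivial. ∎

### A.3 Proof of Theorem 2

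On the realizable instances below, success implies $\mathrm{KL}(\pi^e\|\hat\pi)\le\varepsilon_1$. Pinsker's inequality then gives $\|\pi^e-\hat\pi\|_1\le\sqrt{2\varepsilon_1}$.

**Dependence on $\varepsilon_2$.** Let $k=\lfloor1/(8\varepsilon_2)\rfloor$ and $h=1/k$. Let $u$ be uniform on $\mathcal Y=[k]^S$, let $A_j=\{y:y_j=1\}$, and let $\pi_j$ be uniform on the complement of $A_j$. The class is $\{\pi_1,\dots,\pi_S\}$. Instance $j$ has expert $\pi_j$ and invalid set $A_j$.

Put $f=\min\{\hat\pi,u\}$. Call $j$ *compatible* with $\hat\pi$ if $f(\mathcal Y)\ge1/2$ and $f(A_j)\le h/8$. Success on instance $j$ implies that $j$ is compatible, since $f(\mathcal Y)\ge1-h-\sqrt{\varepsilon_1/2}$ and $\varepsilon_2\le h/8$.

Suppose $r\ge1$ indices are compatible, and let $X(y)$ count those whose set $A_j$ contains $y$. Under $u$, the variable $X$ is binomial with mean $rh$. Chebyshev's inequality gives $u(X<rh/2)\le4/(rh)$. Therefore

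$$\frac{rh}8\ge\sum_yf(y)X(y)\ge\frac{rh}2\Big(\frac12-\frac4{rh}\Big),$$

so $r\le16/h$.

Now use $\pi_j\le u/(1-h)$ to change the law of the demonstrations to $u^{\otimes N}$. Summing the success probabilities over $j$ gives $\frac34S\le(1-h)^{-N}\cdot16/h$. Since $Sh\ge8\sqrt S$, we get $N\gtrsim\log S/\varepsilon_2$.

**Dependence on $\varepsilon_1$.** This is Assouad's argument. Let every response be valid, and put $l=\lfloor\log_2S\rfloor$ and $\Delta=20\sqrt{\varepsilon_1}$. Consider the $2^l$ policies on $l$ pairs of responses that give masses $(1\pm\Delta)/(2l)$ to each pair, in either order.

A successful output misorders at most a fraction $\sqrt{2\varepsilon_1}/\Delta<0.08$ of the pairs. Its expected fraction of misordered pairs is thus at most $0.33$. Two policies that differ in one pair have KL divergence $O(\Delta^2/l)$. By Pinsker's inequality, under the uniform prior the expected fraction is at least $\frac12-O(\sqrt{N\Delta^2/l})$. Hence $N\gtrsim l/\varepsilon_1$. ∎

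### A.4 Proof of Theorem 3

Let $P$ be a distribution on a finite set $\mathcal C$ of *cells*, and let $\mathcal Q$ be a set of at most $S$ distributions on $\mathcal C$. Let $\Theta\subset[0,1]^{\mathcal C}$ be finite. Suppose each $\theta\in\Theta$ has a designated $q^\theta\in\mathcal Q$ with $\langle\theta,q^\theta\rangle\le\alpha$. Under $\theta$, *pulling* cell $s$ returns an independent $\mathrm{Bernoulli}(\theta_s)$ variable.

**Lemma 2 (Reduction to a bandit).** Given a learner as in Theorem 3 and any $\eta>0$, there is an algorithm that makes at most $n$ pulls and outputs $v\in(0,\infty)^{\mathcal C}$ with $\sum_sv_s\le1+\eta$. Under each $\theta\in\Theta$, with probability at least $0.74$,

$$\langle\theta,v\rangle\le\alpha+\varepsilon_2+\eta,\qquad\sum_{s:P_s>0}P_s\log\frac{q^\theta_s}{v_s}\le\varepsilon_1+\eta. \tag{5}$$

For a batch learner, the pulls are nonadaptive.

*Proof.* Let $\mathcal Y=\mathcal C\times[M]^2$. All limits below are as $M\to\infty$ with everything else fixed.

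**The instance.** Each $q\in\mathcal Q$ defines the policy $\pi_q(s,i,j)=q_s/M^2$. Draw a uniformly random function $\phi:\mathcal C\times[M]\to[M]$. The expert draws $s\sim P$ and a uniform $i$, and outputs $(s,i,\phi(s,i))$.

Independently, for each $y$ in cell $s$, draw $\xi(y)\sim\mathrm{Bernoulli}((1-M^{-1/2})\theta_s)$. Set $c=0$ on the graph of $\phi$ and $c=\xi$ elsewhere. The sum $\sum_y\pi_{q^\theta}(y)\xi(y)$ has mean at most $(1-M^{-1/2})\alpha$ and variance at most $M^{-2}$, and it vanishes if $\alpha=0$. Thus $\operatorname{Inv}(\pi_{q^\theta})\le\alpha$ with probability $1-o(1)$.

**The simulation.** Consider an ideal run in which a query $y$ is answered by $0$ if $y$ is a demonstration, and by $\xi(y)$ otherwise. The law of the demonstrations does not depend on $\theta$. A bandit algorithm can therefore simulate this run, obtaining each new value of $\xi$ from one pull and an independent coin.

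Given the ideal transcript, the undemonstrated values of $\phi$ and the unqueried values of $\xi$ keep their independent priors. The real and ideal runs agree unless a query hits an undemonstrated point of the graph. This has probability at most $n/M$.

**The output.** Let $\hat\pi$ be the ideal output, and set

$$R=M^{1/4},\qquad\rho(y)=\min\{M^2\hat\pi(y),R\},\qquad v'_s=M^{-2}\sum_{i,j}\rho(s,i,j).$$

Then $\sum_sv'_s\le1$. Conditional on the ideal transcript, we have the following three estimates.

- We have $\operatorname{Inv}(\hat\pi)\ge M^{-2}\sum_y\rho(y)\xi(y)-|\mathcal C|R/M$. The first term has mean at least $\langle\theta,v'\rangle-M^{-1/2}-nR/M^2$ and variance at most $|\mathcal C|R^2/M^2$.
- The average $r_s=\frac1M\sum_i\rho(s,i,\phi(s,i))$ has mean at most $v'_s+NR/M$ and variance at most $R^2/M$.
- The nonnegative variable $W=\mathbb E_{\pi^e}\log_+(M^2\hat\pi/R)$ has mean at most $1/R+(N/M)\log M^2$. Here we use $\log_+x\le x$ at undemonstrated indices.

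By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have $\operatorname{Inv}(\hat\pi)\ge\langle\theta,v'\rangle-o(1)$, $r_s\le v'_s+o(1)$ for all $s$, and $W=o(1)$. Jensen's inequality gives

$$\mathbb E_{\pi^e}\log(M^2\hat\pi)\le\sum_sP_s\log r_s+W,\qquad\text{whereas}\qquad\mathbb E_{\pi^e}\log(M^2\pi_q)=\sum_sP_s\log q_s .$$

Output $v_s=v'_s+\eta/(2|\mathcal C|)$. For large $M$, the learner's guarantee implies (5) with probability $3/4-o(1)$. ∎

In each part below, $\eta$ is taken sufficiently small.

**Part (a).** Use two cells, with $P=(1,0)$ and $\theta_2=0$. In the first world, $\theta_1=\alpha$ and $q_1=1$. In the second, $\theta_1=\alpha'=\alpha+4\varepsilon$ and $q_1=\alpha/\alpha'$.

In the first world, (5) forces $v_1\ge1-\varepsilon_1-\eta$. In the second, it forces $\alpha'v_1\le\alpha+\varepsilon_2+\eta$. These events are disjoint, because $\alpha'(1-\varepsilon_1)\ge\alpha+\varepsilon_2+\varepsilon$. The two transcript laws are thus at total variation distance at least $0.48$. Each pull contributes KL divergence at most $16\varepsilon^2/(\alpha'(1-\alpha'))$, so Pinsker's inequality gives $n\gtrsim\alpha'/\varepsilon^2$.

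**Part (b).** Let $K=\lfloor\alpha/(400\varepsilon)\rfloor\ge3$ and $l=\lfloor\frac12\log_2S\rfloor$. Let $P$ be uniform on $[K]\times[l]\times\{0,1\}$. Worlds are indexed by a group $g\in[K]$ and a word $Z\in\{0,1\}^l$, so there are $K2^l\le S$ of them.

The designated $q$ gives mass $3/(8l)$ to each cell $(g,i,Z_i)$ and $1/(8l)$ to each cell $(g,i,1-Z_i)$. It spreads the remaining half of its mass uniformly over the other groups. Put

$$\kappa=\frac4{3K},\qquad\nu=\frac\alpha{1-\kappa}\in[\alpha,2\alpha],\qquad\theta_s=\nu\Big(\frac{P_s}{q_s}-\kappa\Big)\in[0,1].$$

Then $\langle\theta,q\rangle=\alpha$. In group $g$, the heavier cell of each pair has rate zero. The lighter cell has rate $\theta_0=8\nu/(3K)\le6\alpha/K$.

Let $\varphi(x)=x-1-\log x\ge0$. We have $\sum_sP_sv_s/q_s=\langle\theta,v\rangle/\nu+\kappa\sum_sv_s$ and $\alpha/\nu+\kappa=1$. Hence (5) implies

$$\sum_sP_s\,\varphi(v_s/q_s)\le2\varepsilon/\alpha .$$

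Call pair $i$ *misordered* if $v_{g,i,Z_i}\le v_{g,i,1-Z_i}$. In such a pair, one of the two ratios $v_s/q_s$ lies outside $(1/\sqrt3,\sqrt3)$, so its value of $\varphi$ exceeds $1/8$. On the event (5), the misordered fraction is therefore at most $32K\varepsilon/\alpha\le0.08$. Its expectation is at most $0.34$.

Now draw $g$ and $Z$ uniformly. Implement a pull of $(g,i,b)$ by tossing a coin of bias $\theta_0$. On tails, answer $0$. On heads, reveal $Z_i$ and answer $\mathbf 1[b\ne Z_i]$.

The pulls are nonadaptive, so on average at most $n/K$ of them fall in group $g$. The expected number of revealed pairs is thus at most $6\alpha n/K^2$. An unrevealed pair is misordered with conditional probability at least $1/2$. Therefore

$$0.34\ge\frac12\Big(1-\frac{6\alpha n}{K^2l}\Big),$$

which gives $n\gtrsim K^2l/\alpha\gtrsim\alpha\log S/\varepsilon^2$.

**Part (c).** Let $\rho=\alpha/\varepsilon$, which exceeds any desired constant when $c_0$ is small. Set

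$$K=\lfloor\rho\log\rho/16\rfloor,\qquad k=\lfloor\tfrac14\log_2S\rfloor,\qquad I=(Kk)^2 .$$

Then $K\le\sqrt S$ and $\log(2K)/(2K)\ge8/\rho$.

*A code.* Draw $\lfloor S/K\rfloor$ independent uniform words in $\{0,1\}^I$. Consider a subcube with at most $k$ fixed coordinates. By a Chernoff bound, it receives less than half its expected number of words with probability at most $\exp(-S^{1/4}/16)$. There are at most $(2I+1)^k=e^{O(\log^2S)}$ such subcubes. We can therefore fix a list $\mathcal W$ in which each receives at least half its expected number.

*The worlds.* Let $P$ be uniform on $[K]\times[I]\times\{0,1\}$, and add a spare cell with $P_s=\theta_s=0$. Given $Z\in\{0,1\}^{K\times I}$, call $(g,i,b)$ *bad* if $b\ne Z_{g,i}$. Bad cells have rate $4\alpha$, and all others have rate zero.

For $g\in[K]$ and $w\in\mathcal W$, let $q^{g,w}$ give mass $KP_s$ to each cell $s=(g,i,w_i)$, mass $P_s/2$ to every other ordinary cell, and the remainder to the spare cell. If row $Z_g$ equals $w$, then $\langle\theta,q^{g,w}\rangle=\alpha$. Let $\Theta$ consist of the worlds in which some row is in $\mathcal W$.

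Put $x_s=2v_s/P_s$ on ordinary cells. Combining the two inequalities in (5) gives

$$\Psi:=\sum_sP_s\big(1+\log x_s-2x_s\mathbf 1[s\text{ bad}]\big)\ge\frac{\log(2K)}{2K}-\frac2\rho\ge\frac{3\log(2K)}{8K}>\frac6K. \tag{6}$$

*A reference experiment.* Suppose $n\le Kk/(40\alpha)$, and run the algorithm with all entries of $Z$ independent and uniform. Implement each pull by a coin of bias $4\alpha$ that reveals the relevant entry on heads, as in part (b). The expected number of reveals is at most $Kk/10$. Let $F_g$ be the event that:

1. at most $k$ entries of row $g$ are revealed;
2. the average of $x_s$ over group $g$ is at most $40$;
3. the other groups together contribute at most $1/K$ to $\Psi$.

On $F_g$, Jensen's inequality bounds the contribution of group $g$ by $(1+\log40)/K<5/K$. So (6) fails on $F_g$.

For a uniformly random $g$, conditions 1 and 2 each fail with probability at most $0.1$, by Markov's inequality and the bound $\sum_sP_sx_s\le4$.

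For condition 3, let $x'_s=\min\{x_s,1+\log_+x_s\}$ and $D=1+\log(8KI)$. Then $0\le x'_s\le D$ and

$$1+\log x_s-2x_s\mathbf 1[s\text{ bad}]\le x'_s\big(1-2\cdot\mathbf 1[s\text{ bad}]\big).$$

Pair $(g',i)$ thus contributes at most $\pm(x'_{g',i,0}-x'_{g',i,1})/(2KI)$, with the sign determined by $Z_{g',i}$. With probability at least $0.95$, at most $2Kk$ pairs are revealed, and these contribute at most $kD/I\le1/(2K)$.

Given the transcript and the coins, the unrevealed signs are independent and uniform. The sum of their terms has mean zero and variance at most $D^2/(4KI)$. It exceeds $1/(2K)$ with probability at most $KD^2/I\le0.05$. Both numerical bounds hold because $K$ is large and $D\le4+3\log(Kk)$. It follows that some $g$ has $\Pr(F_g)\ge0.7$.

*Change of measure.* For this $g$, draw row $Z_g$ uniformly from $\mathcal W$ instead. Fix the algorithm's randomness, the coins and the other rows. The run is then a decision tree in $Z_g$, and $F_g$ is a disjoint union of subcubes with at most $k$ fixed coordinates. Each keeps at least half its probability, so $\Pr(F_g)\ge0.35$.

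All these worlds lie in $\Theta$, where (6) fails with probability at most $0.26$. This contradiction gives $n>Kk/(40\alpha)\gtrsim\log S\cdot\log\rho/\varepsilon$. ∎

### A.5 Proof of Theorem 4

**Lemma 3 (Screening).** With probability at least $1-2\delta$, the set $\mathcal H$ contains $h^\star=h_{\pi^\star}$, and

$$L(h^\star)\le L(\pi^\star)+\tau,\qquad\operatorname{Inv}(h^\star)\le\alpha+\frac\zeta3,\qquad\max_{h\in\mathcal H}\operatorname{Inv}(h)\le\alpha+\frac\zeta3+2\beta .$$

*Proof.* The first inequality follows from (3) and Lemma 1, and is trivial if $L(\pi^\star)=\infty$. The second follows from (3), since $\alpha/(1-\gamma)\le\alpha+2\gamma a=\alpha+\zeta/3$.

Fix $\pi$, and write $u=u_\pi$ and $Y=c\,(u+u^2/2)\in[0,3/2]$. Under $\mu$ we have $\mathbb EY^2\le\frac94\mathbb E[cu^2]$. Apply $e^x\le1+x+x^2$ at $x=\pm\frac29Y$, followed by Markov's inequality and a union bound. With probability $1-\delta$, for all $\pi$,

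$$|\gamma T(\pi)-\mathbb EY|\le\frac29\mathbb EY^2+\frac{9\Lambda}{2n_0}\le\frac12\mathbb E[cu^2]+\gamma\beta .$$

Now $\mathbb E[cu]=\gamma\operatorname{Inv}(h_\pi)$, and $u+u^2\le u/(1-u)=\gamma\pi/((1-\gamma)\mu)$ wherever $\mu>0$. Hence

$$\operatorname{Inv}(h_\pi)-\beta\le T(\pi)\le\frac{\operatorname{Inv}(\pi)}{1-\gamma}+\beta .$$

The right inequality shows that $h^\star\in\mathcal H$. The left one bounds the invalidity of every member of $\mathcal H$. ∎

Take $\beta=\zeta$ and $f=\operatorname{Mix}(\mathcal H,1)$. Invalidity is linear, so $\operatorname{Inv}(f)\le\alpha+3\zeta\le\alpha+\varepsilon/2$. Lemma 1 gives $L(f)\le L(\pi^\star)+2\tau$, except with probability $\delta$. Thus (1) holds. The number of queries is $n_0\lesssim\Lambda/(\gamma\zeta)\lesssim a\Lambda/\varepsilon^2$. ∎

### A.6 Proof of Theorem 5

**Step 1: the benchmark survives preparation.** Screening with $\beta=a$ uses $O(\Lambda/\varepsilon)$ queries. On the event of Lemma 3, $\operatorname{Inv}(\mu')\le3a$. Let $g^\star\in\mathcal G$ be the candidate built from $h^\star$. By (3), $g^\star\le h^\star+\gamma\mu'$, so

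$$\operatorname{Inv}(g^\star)\le\alpha+\zeta/3+3\gamma a\le\alpha+\zeta. \tag{7}$$

Loss bounds are needed only when $L(\pi^\star)<\infty$. In that case, Lemma 1 gives $\mathbb E_{\pi^e}\log(1-\gamma+\gamma h^\star/\mu')\le\tau$, except with probability $\delta$. By (3), $L(H_\gamma(h^\star,\mu'))\le L(h^\star)+\tau$. Since $\gamma\log z\le\log(1-\gamma+\gamma z)$, we also have $\gamma(L(\mu')-L(h^\star))\le\tau$. Convexity of $L$ yields

$$L(g^\star)\le L(h^\star)+2\tau\le L(\pi^\star)+3\tau .$$

By Hoeffding's inequality, $|\hat\ell-\ell|\le\tau$ on $\mathcal G$, except with probability $\delta$. Let $j^\star=\lceil\hat\ell(g^\star)/\tau\rceil$, so that $g^\star\in\mathcal G_j$ exactly when $j\ge j^\star$. The functions $\ell$ and $L$ differ by a constant on $\mathcal G$. Therefore

$$L(g)\le L(g^\star)+3\tau\le L(\pi^\star)+\varepsilon_1/2\qquad\text{for all }g\in\mathcal G_{j^\star}. \tag{8}$$

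We condition on the preparation phase from now on.

**Step 2: one on-policy round.** For $g\in\mathcal G_j$ we have $|\log(g/f_t)|\le B$, and $\lambda B\le1/2$, so the weights stay positive. Also $\sum_{g\in\mathcal G_j}w(g)\log(g/f_t)=0$, so they still sum to one.

Suppose $j\ge j^\star$, and write $\psi=\log(g^\star/f_t)$ and $I_t=\operatorname{Inv}(f_t)$. We use two elementary inequalities:

$$\frac1{1-x}\le1+x+2x^2\quad(|x|\le\tfrac12),\qquad e^\psi-1-\psi\ge\frac{\psi^2}{2+|\psi|}\ge2\lambda\psi^2 .$$

Let $w^+$ denote the weights after the round, and let $\mathbb E_t$ denote expectation given the past. The subpolicies $f_t$ and $g^\star$ have the same support, so

$$\mathbb E_t\frac{w(g^\star)}{w^+(g^\star)}\le1+\lambda\sum_yf_t\,c\,(\psi+2\lambda\psi^2)\le1+\lambda\sum_yf_t\,c\,(e^\psi-1)=1+\lambda\big(\operatorname{Inv}(g^\star)-I_t\big).$$

For a block $k$ at a level $j\ge j^\star$, define

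$$U_k=\frac{w_{\rm start}(g^\star)}{w_{\rm end}(g^\star)}\exp\Big(\lambda\sum_{t\in\text{block }k}(I_t-\alpha-\zeta)\Big),$$

where $w_{\rm end}$ is taken before any changes are undone. Set $U_k=0$ for all other $k\le K$. The one-round bound and (7) show that $U_k$ has conditional expectation at most one given the earlier blocks. Hence, except with probability $\delta$,

$$\prod_{k\le K}(1+U_k)\le2^K/\delta. \tag{9}$$

**Step 3: blocks measure their own invalidity.** Put $\sigma=\lambda\zeta m$ and $x=a/\zeta\ge8$. Then $\sigma\ge10x/(4\log(6x)+4)\ge4$, and in particular $K\le K_0$.

Let $\bar I$ be the average of $I_t$ over a block. For every real $\theta$ we have $\mathbb E_te^{\theta c_t}\le\exp((e^\theta-1)I_t)$. The Chernoff method therefore bounds the probability of each of the following events by $\exp(-m\zeta^2/(2a))\le\delta/(2K_0)$:

- the block is accepted and $\bar I>\alpha+4\zeta$;
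- the block is run and rejected, and $\bar I<\alpha+2\zeta$.

Except with probability $\delta$, neither event occurs in any block.

**Step 4: few rejections are misleading.** Let $R$ be the number of rejected blocks at levels $j\ge j^\star$. These are the only blocks that leave a lasting change in $w(g^\star)$. The weight ratios in the product of their $U_k$ therefore telescope to at least $1/|\Pi|$. By Step 3, each of their exponential factors is at least $e^\sigma$. Comparing with (9) gives

$$R\le\frac{\Lambda+K\log2}\sigma. \tag{10}$$

**Step 5: the search reaches $j^\star$.** Each block is run at a weighted median, so it multiplies the total score by at most $3/4$. Suppose level $j^\star$ is never deleted. Then all $K$ blocks are run, and its final score satisfies $2^{-R}\le J(3/4)^K$. By (10) and $\sigma\ge4$,

$$K\Big(\log\frac43-\frac{(\log2)^2}4\Big)\le\log J+\frac\Lambda\sigma .$$

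The coefficient of $K$ exceeds $1/6$, which contradicts the choice of $K$.

Some block at a level $j\le j^\star$ is therefore accepted. Accepted levels decrease, so the last accepted block also has $j\le j^\star$. Let $f$ be the average of its subpolicies $f_t$. Step 3 gives $\operatorname{Inv}(f)\le\alpha+4\zeta=\alpha+\varepsilon/2$. Each $L(f_t)$ is a weighted average of losses of members of $\mathcal G_{j^\star}$. By (8) and convexity, $L(f)\le L(\pi^\star)+\varepsilon_1/2$. Thus (1) holds, with total failure probability at most $6\delta$.

**Step 6: the budgets.** The blocks use at most

$$Km\le\frac{6\Lambda}{\lambda\zeta}+(6\log J+1)\,m$$

queries. Here $1/\lambda\lesssim\log(2+\alpha/\varepsilon)$. Since $\alpha/\varepsilon\le1/\varepsilon_1$, both $B$ and $\log J$ are $O(\log(1/\varepsilon_1))$. Moreover $m\lesssim(a/\varepsilon^2)\log(\Lambda/(\varepsilon_1\delta))$. Adding the screening queries gives the stated bound on $n$. The two calls to $\operatorname{Mix}$ and the estimates $\hat\ell$ together use $\widetilde O(\log|\Pi|/\varepsilon_1^2)$ demonstrations. ∎
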